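\documentclass{article}
\usepackage{amssymb, amsmath, amsthm, fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\capp}{\operatorname{cap}}
\begin{document}

\title{On the Approximability of Minimum Latency Scheduling on the Euclidean Plane When the Path Loss Exponent Is Part of the Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the approximability of the minimum latency scheduling (MLS) problem on the Euclidean plane depends on the path loss exponent $\alpha$. Lin and Schalekamp showed that, with arbitrary power levels, a ratio below $4/3$ is NP-hard to achieve. We show that when $\alpha$ is part of the input, written in unary, every constant ratio is NP-hard to achieve. Unless NP has subexponential time algorithms, there is a constant $c_0>0$ such that even the ratio $\alpha^{c_0/\log\log\alpha}$ is impossible in polynomial time. These bounds hold with no noise, unit threshold, and all message lengths within a factor $1.1$.

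For such instances we also give an $O(\alpha^2)$-approximation, and an $O(\log^5\alpha)$-approximation when the power levels are confined to a constant range. Thus, with $\alpha$ in the input and under the same assumption, the problem is harder to approximate with arbitrary power levels than with limited ones. The reduction needs $\alpha$ to grow with the instance, and gives no new hardness factor for a fixed $\alpha$.
\end{abstract}

\section{Introduction}
In this paper, we prove almost polynomial lower bounds for approximating the minimum latency scheduling (MLS) problem on the Euclidean plane. The task is to divide $N$ messages among as few rounds as possible, choosing transmission powers so that every receiver hears its signal above the interference. Lin and Schalekamp~\cite{LS} proved that for each path loss exponent $\alpha\ge3$ it is NP-hard to decide whether three rounds suffice, which excludes approximation ratios below $4/3$. They asked whether this factor can be raised, and whether arbitrary power levels make the problem harder to approximate than limited ones.

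We answer both questions for algorithms that receive $\alpha$ as part of the input. We take $\alpha$ to be an integer written in unary, so that no hardness comes from large numbers. Let $\Delta$ be the ratio between the longest and the shortest message.

\begin{theorem}\label{thm:hard}
Consider the MLS problem on the plane with arbitrary power levels, no noise, unit threshold, and $\alpha\ge 3$ given in unary. Let $\nu=N+\alpha$. The following hold even if $\Delta\le1.1$ and all coordinates are integers of size $N^{O(1)}$.
\begin{enumerate}
\item[(a)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm has a constant ratio.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no quasi-polynomial time algorithm has ratio $2^{(\log\nu)^{1-\eta}}$, for any fixed $\eta>0$.
\item[(c)] Unless $\mathrm{NP}\subseteq\bigcap_{\eta>0}\mathrm{DTIME}(2^{n^\eta})$, there is a $c_0>0$ such that no polynomial time algorithm has ratio $\nu^{c_0/\log\log\nu}$.
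\end{enumerate}
The same holds with $N$ or $\alpha$ in place of $\nu$, and for the capacity problem, which asks for the most messages that fit in one round.
\end{theorem}

The next theorem limits how far Theorem~\ref{thm:hard} can be improved on such instances, and shows that it depends on the freedom to choose powers.

\begin{theorem}\label{thm:alg}
With no noise, unit threshold, and $\alpha\ge3$ given in unary, the MLS problem on the plane can be approximated in polynomial time within
\begin{enumerate}
\item[(a)] $O(\alpha^2\log 2\Delta)$, if the power levels are arbitrary;
\item[(b)] $O(\log^5\alpha\cdot\log2\Gamma\cdot\log2\Delta)$, if the power levels must lie in $[1,\Gamma]$.
\end{enumerate}
The hidden constants are absolute.
\end{theorem}

So for $\Delta\le1.1$, any polynomial range of powers allows a ratio polylogarithmic in $\nu$, while arbitrary powers do not, under the assumption in Theorem~\ref{thm:hard}(b). Our hard instances have exponents far above physical values. This cannot be avoided altogether, since for fixed $\alpha$ and bounded $\Delta$ the ratio in Theorem~\ref{thm:alg}(a) is a constant.

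The main obstacle is that a planar layout offers only four coordinates per message, and usually produces nearly planar conflicts. We put all senders in one tiny region and all receivers in another, with shapes chosen so that the interference is governed by a single quartic polynomial. This polynomial can encode a subdivision of any graph. It also looks the same at every place and scale, so the encoding can be nested inside itself.

\subsection{Previous Work}
The closest result is that of Lin and Schalekamp~\cite{LS}, and to our knowledge their $4/3$ is the largest published hardness factor on the plane. Katz, V\"olker, and Wagner~\cite{KVW} had proved NP-hardness for bounded power levels. For fixed $\alpha>2$, Kesselheim~\cite{K} gave a constant ratio for the capacity problem and an $O(\log N)$ ratio for MLS, with an analysis whose constants are exponential in $\alpha$. Halld\'orsson and Tonoyan~\cite{HT} obtained an $O(\log^*\Delta)$ ratio for MLS, and noted the lack of strong lower bounds in geometric settings.

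Strong lower bounds were known without geometry. Arbitrary gain matrices encode graph coloring, which gives hardness $N^{1-\eta}$~\cite{GHW}. Bodlaender and Halld\'orsson~\cite{BH} studied the dependence on the exponent. They observed that capacity is hard to approximate within $2^{\zeta(1-o(1))}$ in general decay spaces, where $\zeta$ plays the role of $\alpha$. On the plane they gave an $O(\alpha^4)$-approximation for capacity with uniform power, with no dependence on $\Delta$. Theorem~\ref{thm:hard} shows that with power control, a dependence on $\alpha$ is necessary on the plane too.

We borrow several ideas. The crossing lemma, and the edge gadget whose messages are sent once and twice, come from~\cite{LS}. The effect of subdivision on independent sets is due to Poljak~\cite{Po}. Amplifying a gap by lexicographic products goes back to Garey and Johnson~\cite{GJ}; see~\cite{BBDW} for its use inside a restricted graph class. Our layout was suggested by the quadratic complexity of multiplicatively weighted Voronoi diagrams~\cite{AE}, and its rescaling resembles Penrose's plane wave limit~\cite{Pen}. The algorithms use length classes and grids as in~\cite{GOW}, signal strengthening as in~\cite{GHW}, and dynamic programming over polygon triangulations as in~\cite{Kl}.

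\subsection{Outline}
Section~\ref{sec:pre} defines the problem. Section~\ref{sec:high} gives an overview of the reduction, and Section~\ref{sec:red} proves Theorem~\ref{thm:hard}. Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}, and Section~\ref{sec:open} lists open problems. The interference calculations and two geometric lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Minimum Latency Scheduling Problem}
An instance consists of an integer $\alpha\ge3$ and a multiset of $N$ messages. Message $i$ has a sender $s_i$ and a receiver $r_i$ with rational coordinates in the plane, and length $\ell_i=d(s_i,r_i)>0$. The goal is to partition the messages into as few feasible sets, or \emph{rounds}, as possible. Copies of a message count as different messages.

\subsection{Physical Model (SINR Model)}
Given powers $P_i>0$, the interference of message $j$ at the receiver of $i$, relative to the signal of $i$, is
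\[
A(j,i)=\frac{P_j/d(s_j,r_i)^\alpha}{P_i/\ell_i^\alpha}.
\]
With no noise and unit threshold, a set $S$ is \emph{feasible} if some choice of allowed powers gives $\sum_{j\in S\setminus\{i\}}A(j,i)<1$ for all $i\in S$. Scaling the plane does not affect feasibility. The product
\begin{equation}\label{eq:cross}
A(j,i)A(i,j)=\left(\frac{\ell_i\ell_j}{d(s_j,r_i)\,d(s_i,r_j)}\right)^{\alpha}
\end{equation}
does not depend on the powers. If it is at least $1$, then $i$ and $j$ cannot share a round. This is the product form of the crossing lemma of~\cite{LS}. In particular, two copies of a message cannot share a round.

\section{High Level Overview of the Reduction}\label{sec:high}
We describe a message by a \emph{profile} $a=(x_a,y_a,p_a,q_a,\phi_a)\in\mathbb{R}^5$. The pair $(x_a,q_a)$ will locate its sender, the pair $(p_a,y_a)$ its receiver, and $\phi_a$ will determine its power. For two profiles, define
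\[
c(b,a)=x_b^2y_a^2-x_bp_a-q_by_a,\qquad h(b,a)=c(b,a)+\phi_b-c(a,a)-\phi_a .
\]
In our layout, $-\ln A(b,a)$ will be nearly proportional to $\alpha\,h(b,a)$. We therefore call an assignment of profiles to the vertices of a graph a \emph{representation with margin $\mu>0$} if
\begin{align*}
h(b,a)&\ge\mu &&\text{for all distinct nonadjacent $a,b$, and}\\
h(a,b)+h(b,a)&\le-\mu &&\text{for all adjacent $a,b$.}
\end{align*}
The first condition makes every independent set feasible once $\alpha$ is large. The second makes adjacent messages conflict under all powers, by~\eqref{eq:cross}.

We first represent a graph $H$ for which a constant gap is NP-hard. We then replace each profile by a tiny copy of the whole representation, and repeat until there are $t$ levels. This raises the gap to the power $t$, while the margin stays inverse polynomial in the number of messages. Finally, we turn the profiles into points of the plane.

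\section{Reduction}\label{sec:red}
We start from the following gap version of 3-coloring, which builds on Petrank~\cite{Pet}.

\begin{fact}[Feige, Halld\'orsson, Kortsarz, and Srinivasan~\cite{FHKS}]\label{fact:gap}
There is a constant $\delta>0$ and a polynomial time reduction from 3SAT to 5-regular graphs $G_0$ with the following properties. If the formula is satisfiable, then $G_0$ is 3-colorable. Otherwise, every 3-coloring leaves at least a $\delta$ fraction of the edges monochromatic.
\end{fact}

Write $\ind$ for the independence number. Let $G$ be the Cartesian product of $G_0$ with a triangle. Number its vertices $1,\dots,n$ and its edges $1,\dots,m$. It is 7-regular, so $m=7n/2$.

If $\chi$ is a proper 3-coloring of $G_0$, then $(v,j)\mapsto\chi(v)+j \bmod 3$ is a proper 3-coloring of $G$. Conversely, an independent set of size $n/3-z$ in $G$ properly colors all but $z$ vertices of $G_0$. Any extension of this coloring has at most $5z$ monochromatic edges, out of $5n/6$. So an unsatisfiable formula gives $\ind(G)\le n/3-\delta n/6$.

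\subsection{Node and Edge Gadgets}
Let $H$ be obtained from $G$ by replacing each edge $e=\{u,v\}$ with the path
\[
(u,0)\;-\;(u,e)\;-\;(v,e)\;-\;(v,0),
\]
where $(u,0)$ denotes the original vertex $u$. Give the original vertices weight $1$. If $u<v$, give $(u,e)$ weight $1$ and $(v,e)$ weight $2$. The total weight is $W=n+3m=23n/2$. Let $\gamma=\delta/23$.

\begin{lemma}[Gadget gap]\label{lem:gap}
If the formula is satisfiable, then $H$ has independent sets $I_1,I_2,I_3$ such that each vertex lies in exactly as many of them as its weight. Otherwise $\ind(H)\le(1-\gamma)W/3$.
\end{lemma}
\begin{proof}
Take a proper 3-coloring of $G$. Put $(u,0)$ in $I_j$ if $u$ has color $j$. For each edge $e=\{u,v\}$ with $u<v$, put $(u,e)$ in $I_j$ if $v$ has color $j$, and put $(v,e)$ in $I_j$ otherwise. These sets are independent and have the required multiplicities.

For the second claim, suppose an independent set of $H$ contains both $(u,0)$ and $(v,0)$ for an edge $e=\{u,v\}$. Then we may exchange $(u,0)$ for $(u,e)$. After repeating this, the original vertices that remain are independent in $G$, and each edge contributes at most one other vertex. Thus $\ind(H)\le\ind(G)+m\le W/3-\delta n/6=(1-\gamma)W/3$.
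\end{proof}

\begin{lemma}[Gadget representation]\label{lem:base}
The graph $H$ has a representation with margin $1$ whose entries are integers of absolute value at most $B=W^{O(1)}$.
\end{lemma}
\begin{proof}
Let $M=3n^2m^2$ and $L=3Mm$. Assign the profiles $(x,y,p,q,\phi)$ by
\[
(u,0)\mapsto(u,\;L,\;2uL^2,\;0,\;0),\qquad (u,e)\mapsto(u,\;e,\;-u,\;2Me,\;Me^2)\quad(e\ge1).
\]
We may take $B=2nL^2$. For any vertex $(v,f)$ of $H$, including those with $f=0$, substitution gives
\begin{align}
h\big((v,f),(u,e)\big)&=M(f-e)^2+(v^2-u^2)e^2+u(v-u)\qquad(e\ge1),\label{eq:he}\\
h\big((v,f),(u,0)\big)&=L^2(v-u)^2-2MfL+Mf^2.\label{eq:hv}
\end{align}
Consider distinct nonadjacent vertices. In~\eqref{eq:he} we have $f\ne e$, so the value is at least $M-n^2m^2-n^2\ge1$. In~\eqref{eq:hv} we have $v\ne u$, so the value is at least $L(L-2Mm)\ge1$.

For the adjacent pair $(u,e),(v,e)$, the two values of $h$ sum to $-(u-v)^2\le-1$. For the adjacent pair $(u,0),(u,e)$, they sum to $-2Me(L-e)\le-1$.
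\end{proof}

\subsection{Nesting the Gadgets}
The vertices of the lexicographic power $H^t$ are the words of length $t$ over the vertices of $H$. Two distinct words are adjacent if their letters at the first position where they differ are adjacent in $H$.

\begin{lemma}[Nesting]\label{lem:nest}
The graph $H^t$ has a representation with margin $(4B)^{-28t}$ and rational entries of absolute value at most $2B$. It can be computed in time $W^{O(t)}$.
\end{lemma}
\begin{proof}
For profiles $a=(X,Y,U,V,\Phi)$ and $z=(x,y,p,q,\phi)$, define
\[
a\circ z=\big(X+x,\;\;Y+y,\;\;U+p+4XYy+2Xy^2,\;\;V+q+2Yx^2,\;\;\Phi+\phi+Ux+Yq+Y^2x^2-2XY^2x\big).
\]
Let $z'=(x',y',p',q',\phi')$. Expanding the products gives
\[
c(a\circ z',a\circ z)+\phi_{a\circ z'}=x'^2y^2-x'p-q'y+\phi'+(\text{terms depending only on $a$ and $z$}).
\]
Subtracting the same identity for $z'=z$ shows that $h(a\circ z',a\circ z)=h(z',z)$. Next let $\lambda=(4B)^{-7}$ and $Dz=(\lambda x,\lambda y,\lambda^3p,\lambda^3q,\lambda^4\phi)$. This map multiplies every monomial of $h$ by $\lambda^4$, so
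\begin{equation}\label{eq:self}
h(a\circ Dz',\,a\circ Dz)=\lambda^4h(z',z).
\end{equation}

Identify the vertices of $H$ with their profiles from Lemma~\ref{lem:base}. Define the profile $Z(w)$ of a word $w$ by $Z(\text{empty word})=0$ and $Z(aw)=a\circ DZ(w)$. If $\|Z(w)\|_\infty\le2B$, then $\|DZ(w)\|_\infty\le2B\lambda\le1$, and the formula for $\circ$ gives
\[
\|Z(aw)-a\|_\infty\le7B^3\cdot2B\lambda=14B^4\lambda\le B .
\]
By induction, all these profiles have norm at most $2B$.

The function $h$ is a signed sum of eight monomials of degree at most four. Hence
\[
\big|h(Z(bw'),Z(aw))-h(b,a)\big|\le8\cdot4\cdot(2B)^3\cdot14B^4\lambda<\tfrac14 .
\]
Now let two words $w',w$ of length $t$ first differ at position $k$, with letters $b$ and $a$. Applying~\eqref{eq:self} $k-1$ times gives
\[
h(Z(w'),Z(w))=\lambda^{4(k-1)}\big(h(b,a)\pm\tfrac14\big),
\]
where $\pm$ denotes an error of at most the stated size. Both conditions for a representation therefore hold with margin $\frac12\lambda^{4(t-1)}\ge\lambda^{4t}$. Each nesting step is affine in $y,p,q,\phi$ except for the terms $x^2$ and $y^2$, and the first two entries are only scaled and shifted. So all entries have $O(t\log B)$ bits.
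\end{proof}

\subsection{Placing the Messages in the Plane}
The following lemma is proved in Appendix~\ref{app:place}.

\begin{lemma}[Placement]\label{lem:place}
Suppose a graph has a rational representation with margin $\mu\le1$ and entries of absolute value at most $R\ge1$. Let $\kappa=\mu^5/(100R^2)^4$. In polynomial time we can assign a message to each vertex, with integer coordinates of size $O(1/\kappa)$ and $\Delta\le1.1$, so that:
\begin{enumerate}
\item[(i)] messages of adjacent vertices cannot share a round, for any $\alpha>0$ and any powers;
\item[(ii)] every independent set of at most $N$ vertices is feasible when $\alpha\ge3N/\kappa$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:main}
Given a 3SAT formula of size $k$ and an integer $t\ge1$, we can construct $N=W^t$ messages and an integer $\alpha_0$ in time $N^{O(1)}$. Here $k\le W\le k^{O(1)}$ does not depend on $t$, and $N\le\alpha_0\le N^{O(1)}$. The coordinates are integers of size $N^{O(1)}$, and $\Delta\le1.1$.
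\begin{enumerate}
\item[(i)] If the formula is satisfiable, then $3^t$ rounds suffice for every $\alpha\ge\alpha_0$.
\item[(ii)] Otherwise, for every $\alpha>0$, each round holds at most $(1-\gamma)^tN/3^t$ messages.
\end{enumerate}
\end{proposition}
\begin{proof}
By taking disjoint copies of $G_0$ we may assume $W\ge k$. Apply Lemma~\ref{lem:place} to the representation of $H^t$ from Lemma~\ref{lem:nest}. Let the multiplicity of the message of a word be the product of the weights of its letters. This gives $N=W^t$ messages. Set $\alpha_0=\lceil3N/\kappa\rceil$, and note that $1/\kappa=B^{O(t)}=N^{O(1)}$.

For (i), use the $3^t$ independent sets $I_{j_1}\times\dots\times I_{j_t}$ of $H^t$ as the rounds. By Lemma~\ref{lem:gap}, each word lies in exactly as many of them as its multiplicity. By Lemma~\ref{lem:place}, each of them is feasible.

For (ii), a round contains at most one copy of each message, and the corresponding words are independent in $H^t$. Their first letters are independent in $H$. The words with a given first letter yield an independent set of $H^{t-1}$. By induction, the round has at most $\ind(H)^t\le((1-\gamma)W/3)^t$ messages.
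\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $\alpha=\alpha_0$. For both MLS and capacity, the optima in the two cases of Proposition~\ref{prop:main} differ by a factor of at least $e^{\gamma t}$. So an algorithm with a smaller ratio decides 3SAT. For an absolute constant $C$ we have $t\ln W\le\ln\nu\le Ct\ln W$. The same bounds hold for $N$ and for $\alpha$, and they are all that we use.

For (a), take $t$ to be a large constant.

For (b), we may assume $\eta<1$. Take $t=\lceil(\ln W)^{1/\eta}\rceil$. Then $(\log\nu)^{1-\eta}=O(t^{1-\eta^2})=o(t)$, and $\nu$ is quasi-polynomial in $k$.

For (c), suppose the ratio is achievable for every $c_0>0$. Fix $\eta>0$ and take $t=\lceil W^\eta\rceil$. Then $\ln\ln\nu\ge\eta\ln W$, so the logarithm of the ratio is $O(c_0t/\eta)$. This is below $\gamma t$ for small enough $c_0$. We then decide 3SAT in time $2^{O(W^\eta\log W)}$. Since $\eta$ is arbitrary and $W\le k^{O(1)}$, the stated inclusion follows.
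\end{proof}

The choice of threshold and noise is not important for Theorem~\ref{thm:hard}. For a fixed threshold $\beta\ge1$, multiply $\alpha_0$ by $\lceil1+\ln\beta\rceil$ in the calculation of Appendix~\ref{app:place}. Any noise is then overcome by scaling up all powers.

\section{Approximation Algorithms}\label{sec:alg}
Split the messages into $O(\log2\Delta)$ classes in which the lengths differ by a factor of at most $2$, and schedule the classes one after another. It remains to treat one class, so we assume that all lengths lie in $[1,2]$.

Tile the plane with unit squares, called \emph{cells}, and assign each message to a cell containing its receiver. For the messages of a cell with center $o$, we have $d(r_i,o)<1$, $d(s_i,o)<3$, and $d(s_j,r_i)<4$. Define
\[
g_i(z)=d(z,r_i)^2-\ell_i^2 .
\]
A set $S$ of messages from one cell is \emph{$\rho$-separated} if $g_i(s_j)>\rho$ for all distinct $i,j\in S$. Set $\sigma=1/\alpha$ and $Q=(37\alpha)^2$. Fix a rational $\tau$ between $4((2Q)^{2/\alpha}-1)$ and twice this value. Then $\sigma\le\tau=O(\sigma\log\alpha)$.

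\begin{fact}\label{fact:pack}
The senders of a $\sigma$-separated set are at pairwise distance more than $\sigma/6$. Any set of messages of one cell whose senders are this far apart has size at most $Q$.
\end{fact}
\begin{proof}
We have $\sigma<g_i(s_j)=(d(s_j,r_i)-\ell_i)(d(s_j,r_i)+\ell_i)\le6\,d(s_i,s_j)$. The disks of radius $\sigma/12$ around the senders are disjoint and lie in a disk of radius $3+\sigma/12$. So there are at most $(36\alpha+1)^2$ of them.
\end{proof}

\begin{fact}\label{fact:merge}
If the messages of every cell are partitioned into at most $T$ sets that are $\tau$-separated, then we can schedule all messages in $O(T)$ rounds at power $1$.
\end{fact}
\begin{proof}
Group the cells by their two indices modulo $204$. In each round, send one set from every cell of one group. Within a set, $A(j,i)<(1+\tau/4)^{-\alpha/2}\le1/(2Q)$, so these terms sum to less than $1/2$. The other cells of the group form rings of $8k$ cells, for $k\ge1$, whose senders are at distance at least $204k-4\ge200k$ from $r_i$. They contribute at most $\sum_{k\ge1}8kQ(100k)^{-\alpha}<1/2$, since $\alpha\ge3$.
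\end{proof}

The next two lemmas are proved in Appendix~\ref{app:geo}. The first says that a weak pairwise condition can be strengthened at polylogarithmic cost. The second says that we can optimize over the strong condition exactly.

\begin{lemma}[Strengthening]\label{lem:amp}
Every $\sigma$-separated set can be partitioned into $O(\log^4\alpha)$ sets that are $\tau$-separated.
\end{lemma}

\begin{lemma}[Largest separated set]\label{lem:dp}
A largest $\tau$-separated subset of any set of messages from one cell can be found in polynomial time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\mathrm{OPT}$ be the optimal number of rounds. We use the fact that a digraph with in-degrees at most $k$ has a proper coloring with $2k+1$ colors.

For (a), consider the messages of one cell in one feasible round. Each $i$ has at most one $j$ with $A(j,i)\ge1/2$. So the messages split into three sets within which all $A(j,i)<1/2$. For $i,j$ in one set, \eqref{eq:cross} and the triangle inequality give
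\[
4^{1/\alpha}<\frac{d(s_j,r_i)\,d(s_i,r_j)}{\ell_i\ell_j}\le\big(1+d(s_i,s_j)\big)^2 .
\]
Thus $d(s_i,s_j)>\sigma\ln2$. By Fact~\ref{fact:pack}, each cell has at most $3Q\cdot\mathrm{OPT}$ messages in total. Now apply Fact~\ref{fact:merge} to the partition into singletons.

For (b), again consider one cell in one feasible round. Split its messages into $O(\log2\Gamma)$ classes in which the powers differ by a factor of at most $2$. Within a class, $\sum_{j\ne i}(\ell_i/d(s_j,r_i))^\alpha<2$, so at most three terms of this sum reach $1/2$. The class therefore splits into seven sets within which all terms are below $1/2$. In such a set, $g_i(s_j)>2^{2/\alpha}-1>\sigma$.

By Lemma~\ref{lem:amp}, each cell can thus be covered by $O(\log^4\alpha\cdot\log2\Gamma)\cdot\mathrm{OPT}$ sets that are $\tau$-separated. In each cell, we repeatedly remove a largest $\tau$-separated set, using Lemma~\ref{lem:dp}. This is the greedy algorithm for set cover with sets of size at most $Q$, so it loses a factor of at most $1+\ln Q=O(\log\alpha)$~\cite{Lo}. Fact~\ref{fact:merge} completes the schedule.
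\end{proof}

\section{Open Problems}\label{sec:open}
For bounded $\Delta$ and arbitrary powers, we have placed the best polynomial time ratio between $\alpha^{c_0/\log\log\alpha}$ and $O(\alpha^2)$, under the assumption of Theorem~\ref{thm:hard}(c). It would be interesting to know whether it is polynomial in $\alpha$. Our satisfiable instances need $3^t$ rounds, and we do not know whether an unbounded gap is hard when three rounds suffice. For limited powers and bounded $\Delta$, a ratio independent of $\alpha$ may be possible. Finally, our reduction does not determine the best constant for any single value of $\alpha$.

\appendix

\section{Proof of the Placement Lemma}\label{app:place}
Identify the plane with $\mathbb{C}$. Let $\varepsilon=\mu/(100R^2)$, so that $\kappa=\varepsilon^4\mu$. For a profile $a$, put
\[
\xi_a=\varepsilon x_a+\tfrac{\mathrm i}{2}\varepsilon^3q_a,\qquad
\zeta_a=\tfrac12\varepsilon^3p_a-\mathrm i\varepsilon y_a,\qquad
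s_a=\frac{\xi_a}{1+\xi_a},\qquad r_a=\frac1{1+\zeta_a}.
\]
Then round both coordinates of every point to the nearest multiple of $1/\lceil100/\kappa\rceil$. A final scaling makes the coordinates integers, and we ignore it in the calculation.

\begin{fact}\label{fact:dist}
For all vertices $a,b$, possibly equal, we have $0.97\le d(s_b,r_a)\le1.03$ and
\[
\ln d(s_b,r_a)^2=\varepsilon^4c(b,a)-\ln|1+\xi_b|^2-\ln|1+\zeta_a|^2\pm\kappa/8 .
\]
\end{fact}
\begin{proof}
Before rounding,
\[
r_a-s_b=\frac{1-\xi_b\zeta_a}{(1+\xi_b)(1+\zeta_a)} .
\]
Since $|\xi_b|,|\zeta_a|\le0.011$, the distance lies in $[0.975,1.025]$. Moreover,
\[
|1-\xi_b\zeta_a|^2=1+\varepsilon^4c(b,a)+\tfrac14\varepsilon^8(x_b^2p_a^2+q_b^2y_a^2)+\tfrac1{16}\varepsilon^{12}q_b^2p_a^2 .
\]
The last two terms sum to at most $\varepsilon^8R^4$, and $|c(b,a)|\le3R^4$. So the right side is $1+u$ with $|u|\le4\varepsilon^4R^4\le1/2$. Using $|\ln(1+u)-u|\le u^2$, its logarithm differs from $\varepsilon^4c(b,a)$ by at most $17\varepsilon^8R^8\le\kappa/100$. Rounding changes each distance by at most $\kappa/50$, and hence changes $\ln d^2$ by at most $\kappa/20$.
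\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:place}]
Fact~\ref{fact:dist} gives $\Delta\le1.1$. Choose the powers
\[
P_b=\big(|1+\xi_b|^2\,e^{\varepsilon^4\phi_b}\big)^{-\alpha/2}.
\]
Applying Fact~\ref{fact:dist} to $d(s_b,r_a)$ and to $d(s_a,r_a)$ gives
\[
-\frac2\alpha\ln A(b,a)=\varepsilon^4h(b,a)\pm\frac\kappa4 .
\]
If $a,b$ are adjacent, then $A(a,b)A(b,a)\ge e^{\alpha\kappa/4}>1$. By~\eqref{eq:cross} this holds for every choice of powers, which proves (i). If $a,b$ are distinct and nonadjacent and $\alpha\ge3N/\kappa$, then $A(b,a)\le e^{-3\alpha\kappa/8}\le e^{-N}<1/N$. This proves (ii).
\end{proof}

\section{Proofs of the Lemmas on Separated Sets}\label{app:geo}
Fix a cell with center $o$. Invert the plane in the unit circle around $o$, and let $z_i$ be the image of $s_i\ne o$. For $\rho>0$, the closed disk $\{g_i\le\rho\}$ contains $s_i$ and has $o$ in its interior. Its complement, together with the point at infinity, therefore inverts to an open disk $K_i(\rho)$. We have $z_i\notin K_i(\rho)$, and
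\[
g_i(s_j)>\rho\iff z_j\in K_i(\rho).
\]
In a $\rho$-separated set, each $z_i$ lies outside a disk that contains all the others. So these points are distinct and in strictly convex position.

Call a triangulation of a convex polygon \emph{Delaunay} if the closed circumdisk of each triangle contains all vertices of the polygon. This is the farthest-point version of the usual notion. Such a triangulation exists: lift each vertex $z$ to height $|z|^2$ and triangulate the faces of the upper hull. We use the following standard property.

\begin{fact}\label{fact:conn}
In a Delaunay triangulation, the vertices outside any open disk $K$ induce a connected subgraph.
\end{fact}
\begin{proof}
Let $f$ be affine on each triangle and equal to $|z|^2$ at the vertices. The circumdisk condition says that every affine piece is at least $f$ at all vertices, so $f$ is concave. Write $K=\{z:|z|^2<\psi(z)\}$ with $\psi$ affine. The set $C=\{f\ge\psi\}$ is convex, and a vertex lies in $C$ exactly when it is outside $K$. Every triangle or edge that meets $C$ has a vertex in $C$. Following the segment between two vertices in $C$ through the triangulation thus gives a path of vertices in $C$.
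\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Let $S$ be $\sigma$-separated. We may assume $|S|\ge3$. Take a Delaunay triangulation of its points $z_i$, and view it as a graph on $S$.

We first reduce to messages whose circles $\{g_i=0\}$ all pass near one sender. The graph has treewidth $2$. So each of its subgraphs has at most three vertices whose removal leaves components of at most half the size. Remove such vertices recursively, and give those removed from a component at depth $k\ge0$ distinct \emph{ranks} among $3k+1,3k+2,3k+3$. There are $O(\log Q)=O(\log\alpha)$ ranks. Every connected vertex set has a unique vertex of least rank, since it lies in one component until its first vertex is removed.

For $i\in S$, let $S_i=\{j\in S:g_i(s_j)\le\tau\}$. This set contains $i$, and it is connected by Fact~\ref{fact:conn}. Call its vertex of least rank the \emph{pivot} of $i$. Suppose that $j\in S_i$ and that the pivots of $i$ and $j$ have equal rank. Then $S_i\cup S_j$ is connected, so the two pivots coincide. Hence a union of $\tau$-separated sets belonging to different pivots of equal rank is again $\tau$-separated. It suffices to split the messages with a given pivot into $O(\log^3\alpha)$ such sets.

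Put the origin at the sender of the pivot, and set the pivot itself aside as a singleton if it is among these messages. Every other message $i$ with this pivot has $\sigma<g_i(0)\le\tau$ and $\sigma/6<|s_i|\le6$. Split these messages into $O((\tau/\sigma)\log\alpha)=O(\log^2\alpha)$ classes, so that within a class:
\begin{itemize}
\item the values $g_i(0)$ differ by at most $\sigma/2$;
\item the norms $|s_i|$ differ by a factor of at most $2$;
\item the senders lie in one quadrant.
\end{itemize}
Since $g_j(s_j)=0$, we have
\begin{equation}\label{eq:lin}
g_i(s_j)=2\langle s_j,r_j-r_i\rangle+g_i(0)-g_j(0).
\end{equation}
So $\langle s_j,r_j-r_i\rangle>\sigma/4$ for distinct $i,j$ in a class. Comparing this inequality with the one for the reversed pair shows that the senders have distinct directions. Number the class in order of increasing angle $\theta_i$.

Let $e_k=r_k-r_{k+1}$. Then $\langle s_k,e_k\rangle>\sigma/4$ and $\langle s_{k+1},e_k\rangle<-\sigma/4$. The inner product of $e_k$ with the unit vector at angle $\theta$ is therefore $|e_k|\sin(\theta^*-\theta)$, for some $\theta^*\in(\theta_k,\theta_{k+1})$. This function decreases throughout the quadrant. Since the norms differ by a factor of at most $2$, we get
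\[
\langle s_j,e_k\rangle>\sigma/8\quad\text{for }j\le k,\qquad\langle s_j,e_k\rangle<-\sigma/8\quad\text{for }j>k .
\]
Summing over the $k$ between $i$ and $j$ and using~\eqref{eq:lin} gives $g_i(s_j)>|i-j|\sigma/4-\sigma/2$. So the residue classes of the indices modulo $\lceil4\tau/\sigma\rceil+2=O(\log\alpha)$ are $\tau$-separated.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Call two messages \emph{compatible} if they form a $\tau$-separated set. Sets of size at most two are found by enumeration. We claim that a larger set is $\tau$-separated exactly when its points $z_i$ are distinct, are in strictly convex position, and have a Delaunay triangulation all of whose edges join compatible messages. Necessity is clear. For sufficiency, suppose $z_j\notin K_i(\tau)$ for some $j\ne i$. By Fact~\ref{fact:conn}, some neighbor of $z_i$ also lies outside $K_i(\tau)$, and this gives an incompatible edge.

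For noncollinear $z_a,z_b,z_c$, let $\capp(a,b;c)$ be the part of their closed circumdisk that lies strictly on the other side of the line $z_az_b$ from $z_c$. The disks whose boundaries pass through $z_a$ and $z_b$ are nested on each side of this line. Hence, if $z_d\in\capp(a,b;c)$, then $z_c\in\capp(a,b;d)$. Also, $\capp(a,d;b)$ and $\capp(d,b;a)$ are then disjoint subsets of $\capp(a,b;c)\setminus\{z_d\}$. So the recurrence
\[
F(a,b;c)=\max\Big(\{0\}\cup\big\{1+F(a,d;b)+F(d,b;a):\ z_d\in\capp(a,b;c),\ d\text{ compatible with $a$ and $b$}\big\}\Big)
\]
is well founded, and can be evaluated with $O(N^4)$ operations. We maximize
\[
3+F(a,b;c)+F(b,c;a)+F(c,a;b)
\]
over pairwise compatible triples.

Every Delaunay triangulation with compatible edges arises in this recursion, starting from any of its triangles. Conversely, the recursion glues together triangles with disjoint interiors and compatible edges, and each new triangle adds a new point. The gluing condition is symmetric, so we may regard any one of these triangles as the first. The nesting of the caps then shows that its circumdisk contains all chosen points. Thus the points are in strictly convex position. The number of triangles is two less than the number of points, so they form a Delaunay triangulation. By the claim, the maximum is the size of a largest $\tau$-separated set with at least three messages, and backtracking recovers the set.
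\end{proof}

\end{document}
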